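# Generalized TD Learning Matches Every Locally Robust Estimator of a Linear Value Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The semiparametric theory of policy evaluation identifies the best temporal difference (TD) estimating function. Its weights contain conditional expectations that may be impossible to learn in a large state space, and it has been unclear whether some other kind of estimator could do without them. We study this question for uniformly mixing Markov reward processes with bounded rewards and an exactly linear value function in well-conditioned features. Suppose that an arbitrary estimator has mean squared error at most $v/n$ from $n$ transitions, and that this accuracy survives rare random restarts combined with history-dependent perturbations of size $O(n^{-1/2})$ that preserve linearity of the value function. Using the estimator as a black box, we construct in polynomial time a generalized TD estimator with mean squared error at most $(v+2\delta)/T$, for any fixed $\delta>0$. This holds once $n$ exceeds a constant and $T$ exceeds a constant times $n\log n$. No constant depends on the number of states. We also show that asymptotically optimal weights can be learned in polynomial time on all efficiently samplable families with nondegenerate noise, for infinitely many sizes, if and only if one-way functions do not exist. If they do exist, there is a family on which every locally robust polynomial-time estimator loses a factor $1/(1-\gamma^2)$ in variance. This factor is the largest possible when the TD error has constant conditional variance.

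**Keywords:** reinforcement learning, policy evaluation, TD learning, estimating function, semiparametric efficiency, computational complexity

## 1. Introduction

Most reinforcement learning methods improve a policy by way of an estimated value function, so the accuracy of policy evaluation matters throughout the field. The standard estimators are TD learning (Sutton, 1988) and relatives such as least squares TD (LSTD) learning (Bradtke and Barto, 1996). They are called model-free because they do not identify the environment.

Ueno, Maeda, Kawanabe and Ishii (2011) set out to describe all model-free estimators and to find the best one. They proved that every martingale estimating function for the value parameter is a sum of TD errors multiplied by weights that depend on the past. They also found the weights of least asymptotic variance.

These optimal weights involve the expected next feature vector and the variance of the TD error at each state. When every state is visited many times, both are easy to estimate. Function approximation, however, is used when most states are never visited. In that regime the theory leaves two questions open. Could a method of a different form, such as a learned simulator or a neural network applied to the whole trajectory, beat every TD method whose weights can actually be learned? And can the optimal variance be attained at reasonable cost at all?

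This article answers both questions for linear value functions, under the assumptions of Section 2. We judge an estimator by its *local risk*: its worst scaled error over small perturbations of a version of the environment that occasionally restarts. The perturbations may depend on the past. Our contributions are as follows.

(a) Any estimator can be converted into a generalized TD estimator whose scaled error exceeds the local risk of the original by an arbitrarily small amount (Theorem 3). The conversion runs in polynomial time and delays the guarantee from sample size $n$ to $O(n\log n)$. The estimator need not be unbiased, smooth or asymptotically linear.

(b) An estimator whose local risk is nearly optimal yields a predictor of the optimal weights. Under constant TD variance, it yields a predictor of the expected next feature vector (Corollary 4).

(c) If one-way functions exist, there are environments in which no polynomial-time estimator has appreciably smaller local risk than LSTD, although the data allow a variance smaller by the factor $1-\gamma^2$ (Theorem 7). This factor is sharp under constant TD variance (Proposition 8).

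(d) On samplable families, polynomial-time learning of optimal weights for infinitely many sizes is always possible exactly when one-way functions do not exist (Theorem 9). If they exist, weights that use the past can beat all efficiently learnable weights that use only the current state (Proposition 10).

Section 2 specifies the model, and Section 3 defines the estimators and their risk. Section 4 states the main theorem, and Section 5 gives the algorithm behind it. Section 6 treats computational limits. Sections 7 and 8 discuss related work and open questions. Proofs are in the appendices.

## 2. Markov Reward Processes

A Markov reward process (MRP) $P$ on a finite set $S$, of any size, generates a trajectory $s_0,r_1,s_1,r_2,\dots$. The discount factor $\gamma\in[0,1)$ and a feature map $\phi:S\to\mathbb R^m$ with $\|\phi\|\le1$ are known. For a transition $z=(s,r,s')$, put
$$x(z)=\phi(s)-\gamma\phi(s'),\qquad \varepsilon(z,\theta)=x(z)^\top\theta-r .$$
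The second quantity is the TD error.

**Assumption 1** *For a known integer $L\ge\max(m,2)$:*

*(a) The chain starts in its stationary distribution $\mu$. From every state, the law after $L$ steps is within total variation distance $1/4$ of $\mu$.*

*(b) Rewards satisfy $|r|\le L$. The value function is $V=\phi^\top\theta^*$ with $\|\theta^*\|\le L$, so that $\mathbb E[\varepsilon(z,\theta^*)\mid s]=0$.*

*(c) $(1-\gamma)\,\mathbb E_\mu[\phi\phi^\top]\succeq I/L$.*

We write $\varepsilon_*=\varepsilon(z,\theta^*)$, $d(s)=\mathbb E[x\mid s]$ and $\sigma^2(s)=\mathbb E[\varepsilon_*^2\mid s]$.

## 3. Estimating Functions and Local Risk

### 3.1 Generalized TD Estimators

A *window* $H$ of length $\ell$ consists of the current state and the $\ell$ transitions leading to it. A *weight function* $w$ maps windows to $\mathbb R^m$. For functions of a window $H$ and the transition $z$ that follows it, $\mathbb E$ denotes stationary expectation. The root of the estimating equation $\sum_t w(H_{t-1})\varepsilon(z_t,\theta)=0$ has asymptotic variance
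$$\mathrm{Av}(w)=A_w^{-1}\Sigma_wA_w^{-\top},\qquad A_w=\mathbb E[wx^\top],\qquad \Sigma_w=\mathbb E[\varepsilon_*^2ww^\top],$$
after scaling by the sample size. When $\sigma^2>0$, Ueno et al. (2011, Theorem 6 and Lemma 7) show that
$$\mathrm{Av}(w)\succeq Q^{-1},\qquad Q=\mathbb E[dd^\top/\sigma^2],$$
with equality at $w^*=d/\sigma^2$. LSTD uses $w=\phi$. Assumption 1(c) and the Cauchy–Schwarz inequality give $\|A_\phi^{-1}\|\le L$.

To obtain finite moments we use a safeguarded root, denoted $\mathrm{TD}(w)$. From $N$ transitions, form $\hat A=N^{-1}\sum_t w(H_{t-1})x(z_t)^\top$. If $\|\hat A^{-1}\|\le6L$, return the root of the estimating equation. Otherwise repeat with $w=\phi$, and return zero if that also fails.

### 3.2 Local Risk

Error at a single environment is not a meaningful criterion, because a constant estimator may happen to be right. Following Hájek (1972), we take the worst case over a small neighborhood.

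For $\alpha\in[0,1)$, the *restarted MRP* $P^\alpha$ moves according to $P$ with probability $1-\alpha$. Otherwise it draws $s'\sim\mu$ and pays $V(s)-\gamma V(s')-\xi$, where $\xi$ is independent noise with density $\frac12\sin^2(\pi\xi/2)$ on $[-2,2]$. This process has the same value function and stationary distribution as $P$.

**Definition 1** *The neighborhood $\mathcal N_n(P,\alpha,K)$ consists of the pairs $(P',\theta')$ such that $\|\theta'-\theta^*\|\le K/\sqrt n$ and $P'$ is a law for $n$ transitions with $s_0\sim\mu$ and the following properties. At each time $t$, the conditional law of $(r_t,s_t)$ given the past*

- *has a density within $1\pm K/\sqrt n$ with respect to $P^\alpha(\cdot\mid s_{t-1})$, and*
- *gives $\varepsilon(z_t,\theta')$ mean zero.*

*The local risk of a possibly randomized estimator $\mathcal A$ is*
$$R_n(\mathcal A;P,\alpha,K)=\sup_{(P',\theta')\in\mathcal N_n(P,\alpha,K)}n\,\mathbb E_{P'}\|\mathcal A-\theta'\|^2 .$$

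For TD estimators, local risk recovers the usual asymptotic variance.

**Lemma 2** *Suppose that Assumption 1 holds, and that $w$ has window length $\ell$ and $\|w\|\le U$. There is a constant $C_1$, polynomial in $L$, $U$ and $\ell$, such that the following hold for $N$ transitions after any initial history.*

*(a) $N\,\mathbb E\|\mathrm{TD}(w)-\theta^*\|^2$ is at most $C_1$. If $\|A_w^{-1}\|\le3L$, it is at most $\operatorname{tr}\mathrm{Av}(w)+C_1/\sqrt N$.*

*(b) For $n\ge\max(N,K^2)$, the same bounds hold for estimating $\theta'$ under every $(P',\theta')\in\mathcal N_n(P,\alpha,K)$. Here $A_w$ and $\mathrm{Av}(w)$ are computed under $P^\alpha$, and $C_1$ also depends on $K$.*

The proof is given in Appendix A. For a fixed weight function, the matrices computed under $P^\alpha$ tend to those under $P$ as $\alpha\to0$.

## 4. Completeness of TD Estimating Functions

Our main result is a converse to Lemma 2. Whatever local risk an estimator achieves, weights with that variance can be extracted from it.

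**Theorem 3** *There is a universal constant $C$ with the following property. Let*
$$0<\delta\le\tfrac12,\qquad 0<\alpha\le\Big(\frac{\delta}{400L^2}\Big)^2,\qquad K=\lceil(L/\alpha)^C\rceil,\qquad n\ge K^3 .$$
*Let $\mathcal A$ be any estimator that takes $n$ transitions. Algorithm 1 reads at most $Kn\log n$ transitions of one trajectory, and uses a number of arithmetic operations and calls to $\mathcal A$ polynomial in $n$. It returns a weight function $w$ with $\|w\|\le2/\alpha$ and window length at most $K$, which can be evaluated with at most $Kn$ calls to $\mathcal A$.*

*Suppose that $P$ satisfies Assumption 1 and that $v=R_n(\mathcal A;P,\alpha,K)\le L$. Then:*

*(a) With probability at least $1-\delta$, we have $\|A_w^{-1}\|\le3L$ and $\operatorname{tr}\mathrm{Av}(w)\le v+\delta$.*

*(b) Let $T\ge K^2n\log n$. Run Algorithm 1 on the beginning of a trajectory of length $T$, and let $\hat\theta_T$ be $\mathrm{TD}(w)$ on the remainder. Then*
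$$\mathbb E_P\|\hat\theta_T-\theta^*\|^2\le\frac{v+2\delta}{T}.$$

The proof is given in Appendix D. The algorithm is not told $v$, and the condition $v\le L$ can be met by using a larger $L$.

The same algorithm serves every $P$. Thus, if $\mathcal A$ has small local risk because it exploits sparsity, smoothness or any other structure in the dynamics, the TD estimator inherits the benefit without being told what the structure is.

**Corollary 4** *In Theorem 3, suppose also that $\sigma^2>0$ and $v\le\operatorname{tr}Q^{-1}+\delta$. Then, with probability at least $1-\delta$,*
$$\mathbb E\big[\sigma^2\|A_w^{-1}w-Q^{-1}w^*\|^2\big]\le2\delta .$$
*If $\sigma^2$ is constant, a fixed linear transformation of $w$ then predicts $\phi(s)-\gamma\,\mathbb E[\phi(s')\mid s]$ with mean squared error at most $32\delta/\sigma^2$.*

In this sense an estimator with optimal local risk contains a model of the features, however it was designed.

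## 5. Learning Algorithm

The algorithm improves a candidate weight function $u$ in rounds. From $u$ and ordinary data it manufactures trajectories whose value parameter differs slightly from $\theta^*$. Most of the information about the difference comes from two sources. The first supplies about as much information as $u$ already provides. The second is a small bias in the restart rewards, which can be used only by predicting the residual left by $u$. If $\mathcal A$ beats $u$, it must use the second source, and its sensitivity to a restart reward then improves $u$.

Below, $\mathrm{poly}$ denotes a quantity bounded by a universal power of $L/\alpha$. This includes powers of $m$ and $1/\delta$.

### 5.1 Perturbed Processes

Fix a preliminary estimate $\theta_0$ with $\|\theta_0\|\le L$, and a weight function $u$ with window length $\ell$ and $\|u\|\le2/\alpha$. Put $\varepsilon_0=\varepsilon(z,\theta_0)$ and
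$$e=x-(\varepsilon_0^2+\alpha)u,\qquad M=\mathbb E[(\varepsilon_0^2+\alpha)uu^\top],\qquad J=(1+2\sqrt\alpha)M+9\sqrt\alpha\,I. \tag{1}$$
Let $B=2\pi\alpha^{-1/4}$. For $h\in[-B,B]^m$, put $\Delta=h/\sqrt n$.

We first generate a *skeleton*. Start from a stationary window $H_0$. At time $t$, draw a transition $z_t$ from $P$ at the current state of $H_{t-1}$, and set
$$q_t=\alpha+\varepsilon_0(z_t)\,\Delta^\top u(H_{t-1}).$$
With probability $1-q_t$, keep $z_t$ and shift the window. With probability $q_t$, discard $z_t$ and restart from an independent stationary window $H_t$. In either case, $s_t$ is the current state of $H_t$. The skeleton records all windows, all transitions including discarded ones, and the restart times.

At a restart, put $\tilde x_t=\phi(s_{t-1})-\gamma\phi(s_t)$ and pay
$$r_t=\tilde x_t^\top\vartheta-Y_t-\zeta_t .$$
Here $\zeta_t$ has density $\cos^2(\pi\zeta/2)$ on $[-1,1]$, and $Y_t\in\{-1,1\}$ has mean $b_t$. These variables are independent given the skeleton. We use two choices of $(\vartheta,b_t)$:
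$$P_{u,h}:\qquad \vartheta=\theta^*,\qquad b_t^*=-\Delta^\top\Big(\tilde x_t-x+\frac{x-\varepsilon_0\varepsilon_*u}{q_t}\Big), \tag{2}$$
$$\tilde P^\lambda_{u,h}:\qquad \vartheta=\theta_0,\qquad b_t^\lambda=-\Delta^\top\Big(\tilde x_t-x+u+\frac{\lambda e}{\alpha}\Big),\qquad 0\le\lambda\le1. \tag{3}$$
Unindexed terms are evaluated at $(H_{t-1},z_t)$. The quantities $q_t-\alpha$ and $b_t$ are $O(\mathrm{poly}/\sqrt n)$. For $C$ large enough we therefore have $|q_t-\alpha|\le\alpha/2$ and $|b_t|\le1/2$. The estimator sees only $s_0,r_1,\dots,r_n,s_n$.

**Lemma 5** *Under Assumption 1, and with the parameters of Theorem 3, $(P_{u,h},\theta^*+\Delta)$ belongs to $\mathcal N_n(P,\alpha,K)$. If $u$ depends only on the current state, then $P_{u,h}$ is an MRP on $S$.*

The proof is given in Appendix B. Process (2) is used only in the analysis. Process (3) can be simulated from independent stationary stretches of $P$, and never requires a second transition from the same state.

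### 5.2 Extracting a Weight Function

Give $h$ independent coordinates with density $B^{-1}\cos^2(\pi h_i/2B)$ on $[-B,B]$. Define the loss
$$f=\big\|\operatorname{clip}\big(\sqrt n(\mathcal A-\theta_0)\big)-h\big\|^2,$$
where clip is projection onto $[-B,B]^m$. A *probe* is a random weight function $g$, generated as follows.

1. Draw $h$ and a skeleton. Independently draw $\lambda$ uniformly from $[0,1]$ and $t$ uniformly from $\{1,\dots,n\}$.
2. If $t$ is not a restart time, return $g=0$. Otherwise consider the piece of trajectory from the preceding restart, or time zero, up to $s_{t-1}$. Let $j$ be its number of transitions. If $j>\ell$, return $g=0$.
3. Store $n$ independent copies of the remaining randomness in (3). Each copy consists of uniform variables that determine the signs by thresholding, the variables $\zeta$, and the coins of $\mathcal A$.
4. To evaluate $g(H)$, replace the piece by the last $j$ transitions of $H$, or by its current state if $j=0$. Recompute the two adjacent restart rewards, including the mean of the preceding sign. Let $\hat I(H)$ be the average of $\frac12(f|_{Y_t=1}-f|_{Y_t=-1})$ over the stored copies. Return the projection of $\sqrt n\,\hat I(H)\,h/\alpha$ onto the ball of radius $\Lambda$.

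Let $\bar R(u)$ be the average over $h$ of $n\,\mathbb E_{P_{u,h}}\|\mathcal A-\theta^*-\Delta\|^2$. Lemma 5 shows that $\bar R(u)$ is at most the local risk of $\mathcal A$.

**Lemma 6** *Under Assumption 1, and with the parameters of Theorem 3, one can choose $\Lambda,\ell,1/\eta\le\mathrm{poly}$, depending only on $L$, $\delta$ and $\alpha$, with the following property. Whenever $\|\theta_0-\theta^*\|\le\eta/\sqrt n$,*
$$\mathbb E_g\,\mathbb E[g^\top e]\ \ge\ \operatorname{tr}J^{-1}-\bar R(u)-\delta/16 .$$

The proof is given in Appendix C.

### 5.3 Combining the Probes

Let $\tau=\delta/(100L^2)$, and let $\Pi$ be pointwise projection onto the ball of radius $2/\alpha$. The step size $\beta$, the sample sizes and a cap on the number of rounds are specified in Appendix D.

> **Algorithm 1** Learning TD weights from a black-box estimator
>
> Compute $\theta_0$ by $\mathrm{TD}(\phi)$ and project it onto the ball of radius $L$. Set $u=0$.
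>
> **repeat**
>
> - Let $\bar g$ be the average of independent probes for $u$.
> - From fresh data, estimate $\mathbb E[\bar g^\top e]$ by $\hat\rho$ and $\mathbb E[eu^\top]$ by $\hat G$.
> - If $\hat\rho\ge\delta/4$, set $u\leftarrow\Pi(u+\beta\bar g)$.
> - Otherwise, if $\|\hat G\|_F\ge\tau$, set $u\leftarrow\Pi(u+\beta\hat Gu)$.
>
> **until** no update is made or the cap is reached
>
> Return $w=u$.

## 6. The Computational Cost of Efficiency

A *samplable family* is a collection of MRPs $P_a$, indexed by keys $a\in\{0,1\}^k$ for $k\ge1$, with three properties.

- All members satisfy Assumption 1 and $\sigma^2\ge1/L$, with a common $L$.
- For each $k$, the state set and features do not depend on the key. States and rewards have descriptions of polynomial length, and features are computable in polynomial time.
- Given the key, the stationary distribution and the transition from any state can be sampled in polynomial time.

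Estimators are not given the key. "Polynomial time" allows randomization and refers to $k$. One-way functions have their standard meaning, with security against uniform algorithms for all large lengths.

**Theorem 7** *Suppose that one-way functions exist. Fix a dyadic rational $\gamma\in(0,1)$, let $L=\lceil4/(1-\gamma)^2\rceil$, and take $\delta,\alpha,K$ as in Theorem 3. There is a samplable family with $m=1$, $\sigma^2\equiv1$ and*
$$Q^{-1}=\frac1{1-\gamma^2},\qquad \mathrm{Av}(\phi)=\frac1{(1-\gamma^2)^2},$$
*such that the following hold for every polynomial sample size $n=n(k)\ge k^3$.*

*(a) Every polynomial-time estimator has local risk at least $\mathrm{Av}(\phi)-\delta$ for all but a vanishing fraction of keys. This remains true if the neighborhood is restricted to MRPs on $S$.*

*(b) Some estimator without a time limit has local risk at most $Q^{-1}+\delta$ for all keys, once $k$ is large.*

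The proof is given in Appendix E. The ratio of the two variances is of the order of the effective horizon, and under constant TD variance it cannot be larger.

**Proposition 8** *If Assumption 1 holds and $\sigma^2$ is a positive constant, then $\mathrm{Av}(\phi)\preceq Q^{-1}/(1-\gamma^2)$.*

The proof is given in Appendix F.

We next show that the cryptographic hypothesis is needed. Say that a learner *attains* $v$ when it outputs a circuit for a weight function $w$ with $\operatorname{tr}\mathrm{Av}(w)\le v$, and with $\sup\|w\|$ and $\|A_w^{-1}\|$ below a constant independent of $k$. Call the efficiency bound *attainable* on a family if, for every $\delta>0$, some polynomial-time learner attains $\operatorname{tr}Q^{-1}+\delta$ from one trajectory, with probability at least $1-\delta$, for infinitely many $k$. The probability is over a uniform key, the data and the learner's coins.

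**Theorem 9** *The efficiency bound is attainable on every samplable family if and only if one-way functions do not exist.*

Ueno et al. (2011, Lemma 5) show that weights never need to depend on the past. Our probes do depend on it, and under a time limit this cannot be avoided.

**Proposition 10** *Suppose that one-way functions exist, and let $\gamma\in(0,1)$ be a dyadic rational. There is a samplable family with $m=1$ on which a fixed function of the current feature and the last reward has asymptotic variance $Q^{-1}$. On this family, for every $\delta>0$, a polynomial-time learner whose weights depend only on the current state attains $Q^{-1}/(1-\gamma^2)-\delta$ with vanishing probability.*

Both proofs are given in Appendix G.

## 7. Related Work

The optimal weights of Ueno et al. (2011) belong to the theory of optimal estimating functions and instruments (Godambe, 1985; Chamberlain, 1987; Wefelmeyer, 1996). That theory fixes the distribution and lets the sample size grow, and the bound is attained by estimating the weights nonparametrically (Newey, 1990). Robins and Ritov (1997) explained why such limits can mislead in high dimensions. Recent work asks how best to turn black-box nuisance learners into estimators (Balakrishnan et al., 2023; Gu, 2026). Our reduction runs in the opposite direction.

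The closest earlier result that we know is due to Klaassen (1987). He showed, for independent observations, that a locally asymptotically linear estimator yields a consistent estimator of its influence function. The idea of recovering first-order behavior from an estimator is already there. Theorem 3 removes asymptotic linearity and treats dependent data. It also gives finite-sample and running-time bounds that are uniform in the state space, and it produces weights that can be evaluated before the next transition is seen.

Our proof combines the van Trees inequality (Gill and Levit, 1995) with two ideas from complexity theory. One is the conversion of a distinguisher into a predictor (Yao, 1982). The other is boosting until a residual becomes undetectable (Trevisan et al., 2009; Vadhan and Zheng, 2012; Hébert-Johnson et al., 2018; Dwork et al., 2021). What connects them here is construction (2)–(3), which preserves the Bellman equation and can be simulated closely without knowing the environment.

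Tu and Recht (2019), Sun et al. (2019) and Cheikhi and Russo (2024) separate model-based methods from particular model-free methods or restricted classes of them. The model-based methods there rely on a correctly specified class of dynamics, whereas local risk requires tolerance to small departures from it. Richens et al. (2025) extract world models from goal-conditioned policies, a conclusion similar in spirit to Corollary 4.

Computational barriers are known for statistical rates (Berthet and Rigollet, 2013) and for control with linear value functions (Kane et al., 2022). In Theorem 7 the optimal rate is easy to achieve, and the barrier concerns the asymptotic variance. The unpredictability of pseudorandom functions (Goldreich et al., 1986) and learning by inversion (Impagliazzo and Levin, 1990) are classical. The factor $1-\gamma^2$ is familiar from approximation bounds for projected Bellman equations (Tsitsiklis and Van Roy, 1999).

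## 8. Discussion and Future Work

Theorem 3 compares the risk of $\mathcal A$ near $P^\alpha$ with the risk of a TD estimator at $P$. If one-way functions exist, the restarts cannot be omitted. In the family of Theorem 7 the next feature is determined by the current state. Hence, throughout $\mathcal N_n(P_a,0,K)$, the residual estimator $\sum_t x(z_t)r_t/\sum_t x(z_t)^2$ (Baird, 1995) coincides with $\mathrm{TD}(w^*)$. By Lemma 2 its local risk at $\alpha=0$ is at most $Q^{-1}+o(1)$. Appendix G shows that no polynomial-time learner of weights can match it.

We do not know whether Theorem 3 holds in general when the neighborhood contains only Markov perturbations. Our constants are large, so Algorithm 1 is a reduction rather than a practical method. Whether the delay from $n$ to $O(n\log n)$ can be shortened is open, as are the extensions to nonlinear and misspecified value functions.

## 9. Conclusions

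Under Assumption 1, generalized TD learning matches the local risk of every estimator up to an arbitrarily small loss, with polynomial overhead in time and a logarithmic delay in sample size. The search for better locally robust estimators therefore reduces to the search for better weight functions. Whether the optimal weights can always be found in polynomial time on samplable families is equivalent to a basic open question in cryptography.

## Appendix A. Proof of Lemma 2

Under both $P$ and $P^\alpha$, the distance to stationarity after $jL$ steps is at most $2^{-j}$. For a function of $(H,z)$ bounded by one, the Poisson equation therefore has a solution of size $O(L+\ell)$. The centered sum of the function is a martingale with increments of that size, plus a boundary term of that size. By Burkholder's inequality, its average is within $O((L+\ell)/\sqrt N)$ of the stationary mean in $L^8$.

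Below, $O(\cdot)$ hides polynomials in $L,U,\ell$. Put $Z=N^{-1}\sum_t w(H_{t-1})\varepsilon_*(z_t)$. Its summands are bounded martingale differences, so
$$\|Z\|_{L^4}=O(N^{-1/2}),\qquad \|\hat A-A_w\|_{L^4}=O(N^{-1/2}),\qquad N\,\mathbb E[ZZ^\top]=\Sigma_w+O(N^{-1/2}).$$
When the safeguard accepts, the error is $-\hat A^{-1}Z$. If $\|A_w^{-1}\|\le3L$, rejection requires $\|\hat A-A_w\|\ge1/(6L)$, which has probability $O(N^{-2})$. This applies in particular to $w=\phi$. Hence the error of $\mathrm{TD}(w)$ has fourth moment $O(N^{-2})$ for every $w$, which gives the first bound.

Suppose that $\|A_w^{-1}\|\le3L$. By Cauchy–Schwarz, rejection contributes $O(N^{-2})$ to the mean squared error. On acceptance, $\|\hat A^{-1}-A_w^{-1}\|\le18L^2\|\hat A-A_w\|$. Replacing $\hat A^{-1}Z$ by $A_w^{-1}Z$ thus costs $O(1/N)$ in $L^2$. This proves (a).

For (b), the likelihood ratio of $P'$ to $P^\alpha$ has conditional second moment at most $(1+K^2/n)^n\le e^{K^2}$. The $L^8$ bounds under $P^\alpha$ therefore give $L^4$ bounds under $P'$. The terms $w\,\varepsilon(z_t,\theta')$ are bounded martingale differences under $P'$, and $\|\theta'-\theta^*\|\le K/\sqrt N$. The same argument applies. ∎

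## Appendix B. Proof of Lemma 5

Condition on the full past, including hidden windows. At the parameter $\theta^*+\Delta$, a kept transition has TD error $\varepsilon_*+\Delta^\top x$. A restart has TD error $Y_t+\zeta_t+\Delta^\top\tilde x_t$. Substituting (2) gives the identity
$$(1-q_t)(\varepsilon_*+\Delta^\top x)+q_t(b_t^*+\Delta^\top\tilde x_t)=(1-q_t)\varepsilon_*+(q_t-\alpha)\varepsilon_*=(1-\alpha)\varepsilon_* .$$
The right side has conditional mean zero.

With a fair sign, $Y_t+\zeta_t$ has the law of $\xi$, and $Y_t$ is its sign. Relative to the corresponding parts of $P^\alpha$, the kept part has density $(1-q_t)/(1-\alpha)$. The density of the restart part is the average of $q_t(1+b_t^*Y_t)/\alpha$ over the discarded transition. Both densities are $1+O(\mathrm{poly}/\sqrt n)$.

These properties survive averaging over the hidden variables, and $\|\Delta\|\le B\sqrt{m/n}$. If $u$ depends only on the current state, so does the conditional law of $(r_t,s_t)$. ∎

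## Appendix C. Proof of Lemma 6

Write $\mathbb E_\lambda$ for expectation over $h$ and $\tilde P^\lambda_{u,h}$. We have $0\le f\le F:=4mB^2$, $|\varepsilon_0|\le3L$ and $\|e\|\le\bar e:=2+20L^2/\alpha$.

**Step 1: the loss at $\lambda=1$ is small.** The skeleton has the same law under (2) and (3). From (1),
$$b_t^1=-\Delta^\top\big(\tilde x_t-x+(x-\varepsilon_0^2u)/\alpha\big),$$
so $|b_t^1-b_t^*|\le\mathrm{poly}/n$.

Replacing $\theta^*$ by $\theta_0$ in a restart reward shifts $\zeta_t$ by at most $2\eta/\sqrt n$. If $p$ is the density of $\zeta_t$, a shift by $y$ has squared Hellinger distance at most $y^2\int((\sqrt p)')^2=\pi^2y^2/4$. Squared Hellinger distance is subadditive over products. Given $h$ and the skeleton, the two processes are therefore within total variation distance $\pi\eta+\mathrm{poly}/\sqrt n$.

Replacing $\theta_0$ by $\theta^*$ in the definition of $f$ changes it by at most $4B\sqrt m\,\eta$. Clipping can only reduce the distance to $h$. Thus
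$$\mathbb E_1f\le\bar R(u)+(\pi F+4B\sqrt m)\eta+\mathrm{poly}/\sqrt n. \tag{4}$$

**Step 2: the loss at $\lambda=0$ is large.** Enlarge the observations to include all windows, restart times and signs, but not the discarded transitions. We bound their Fisher information about $h$.

Given $H_{t-1}$, a kept transition has density $1-q_t$ with respect to $P$. The gradient of this density in $h$ is $-\varepsilon_0u/\sqrt n$.

A restart outcome $(H_t,Y_t)$ has density $\int q_t(1+Y_tb_t^0)\,P(dz_t\mid s_{t-1})$ with respect to a stationary window and a fair sign. Since $|\mathbb E[\varepsilon_0\mid s]|\le2\eta/\sqrt n$, this density is $\alpha+O(\mathrm{poly}/\sqrt n)$, and its gradient is
$$-\alpha Y_t(u+\tilde x_t-d)/\sqrt n+O(\mathrm{poly}/n).$$

Here $\|\tilde x_t-d\|\le2$, and hence
$$\alpha(u+\tilde x_t-d)(u+\tilde x_t-d)^\top\preceq\alpha(1+\sqrt\alpha)uu^\top+8\sqrt\alpha\,I .$$
Also $(1-\alpha)^{-1}\le1+2\sqrt\alpha$. Consequently, $n$ times the conditional information of step $t$ is at most
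$$(1+2\sqrt\alpha)\big(\mathbb E[\varepsilon_0^2\mid s]+\alpha\big)uu^\top+\big(8\sqrt\alpha+\mathrm{poly}/\sqrt n\big)I .$$

At $h=0$, the kernel of the window chain preserves the stationary window law of $P$ and contracts total variation by the factor $1-\alpha$. At any other $h$, the kernel differs from this one by $\mathrm{poly}/\sqrt n$. So every $H_t$ has a law within $\mathrm{poly}/\sqrt n$ of the stationary one.

Information adds over time, and the prior has information $(\pi^2/B^2)I=\frac14\sqrt\alpha\,I$. For $C$ large enough, the total is at most $J$.

Let $\Gamma$ be the gradient in $h$ of the log joint density of $h$ and the observations, and let $\hat h$ be the clipped estimate. The likelihood is polynomial in $h$ and the prior vanishes on the boundary. Integration by parts gives $\mathbb E_0[(\hat h-h)\Gamma^\top]=I$. Since $\mathbb E_0[\Gamma\Gamma^\top]\preceq J$, the matrix Cauchy–Schwarz inequality yields the van Trees bound
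$$\mathbb E_0f\ge\operatorname{tr}J^{-1}. \tag{5}$$

**Step 3: the difference is a correlation with $e$.** Given $h$ and the skeleton, the mean of $f$ is affine in each sign mean $b_t$. Its partial derivative is
$$I_t^\lambda=\tfrac12\big(\mathbb E_\lambda[f\mid h,\text{skeleton},Y_t=1]-\mathbb E_\lambda[f\mid h,\text{skeleton},Y_t=-1]\big),$$
which does not involve $b_t$. Set $I_t^\lambda=0$ when $t$ is not a restart time. The variables $(Y_t-b_t)/\sqrt{1-b_t^2}$ are conditionally orthonormal, so Bessel's inequality gives
$$\sum_t(1-b_t^2)(I_t^\lambda)^2\le F^2/4,\qquad\text{and hence}\qquad\sum_t(I_t^\lambda)^2\le F^2/3 .$$

Put $e_t=e(H_{t-1},z_t)$. By (3), $\partial_\lambda b_t^\lambda=-\Delta^\top e_t/\alpha$. Integrating over $\lambda$ gives
$$\mathbb E_0f-\mathbb E_1f=\mathbb E[W^\top e_t],\qquad W=\sqrt n\,I_t^\lambda h/\alpha, \tag{6}$$
where $\lambda$ and $t$ are now uniform.

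Replace $I_t^\lambda$ by its Monte Carlo average over the $n$ stored copies, and call the resulting vector $\hat W$. The average is conditionally unbiased with variance at most $F^2/(4n)$. So (6) holds for $\hat W$, and
$$\mathbb E\|\hat W\|^2\le V_0:=mB^2F^2/\alpha^2 .$$
This bound does not depend on $n$.

Projecting $\hat W$ onto the ball of radius $\Lambda$ changes (6) by at most $\bar eV_0/\Lambda$. Setting it to zero when $j>\ell$ changes (6) by at most a further $\bar e\Lambda(1-\alpha/2)^\ell$. The vector that remains is exactly $g(H_{t-1})$.

**Step 4: the correlation persists on fresh data.** Consider a restart time $t$ with $j\le\ell$. Its piece comes from a stretch of $P$ consisting of an initial window, $j$ kept transitions and one discarded transition. Condition on $h$, $\lambda$, $t$, the restart times, all other stretches and the stored randomness. This determines the function $g$.

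The law of the skeleton factors over stretches. The conditional law of the remaining stretch is therefore the stationary law, reweighted in proportion to
$$\frac{q_t}{\alpha}\prod_{i=t-j}^{t-1}\frac{1-q_i}{1-\alpha}=1+O\big((\ell+1)\,\mathrm{poly}/\sqrt n\big).$$
Thus $\mathbb E[g(H_{t-1})^\top e_t]$ differs from $\mathbb E_g\,\mathbb E[g^\top e]$ by at most $\bar e\Lambda(\ell+1)\,\mathrm{poly}/\sqrt n$.

Now combine (4), (5) and (6). Choose $\eta\le1$, then $\Lambda$, then $\ell$, so that each of
$$(\pi F+4B\sqrt m)\eta,\qquad \bar eV_0/\Lambda,\qquad \bar e\Lambda(1-\alpha/2)^\ell$$
is at most $\delta/64$ for all $m\le L$. These choices are polynomial. The remaining errors are $\mathrm{poly}/\sqrt n$, and total at most $\delta/64$ when $C$ is large enough. ∎

## Appendix D. Proofs of Theorem 3 and Corollary 4

**Accuracy of the estimates.** Let $C_1\ge1$ be the constant of Lemma 2(a) for $U=2/\alpha$ and the chosen $\ell$. We allow a total failure probability $p=\delta/(4C_1)$, so that $1/p\le\mathrm{poly}$. Suppose first that independent stationary stretches are available.

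By Lemma 2 and Chebyshev's inequality, $n\cdot\mathrm{poly}$ transitions give $\|\theta_0-\theta^*\|\le\eta/\sqrt n$ except with probability $p/3$.

Put $G=\mathbb E[eu^\top]=A_u^\top-M$. All quantities averaged in the algorithm are bounded by $\mathrm{poly}$. By Hoeffding's inequality, $\mathrm{poly}$ probes and samples per round ensure
$$\big|\mathbb E[\bar g^\top e]-\mathbb E_g\mathbb E[g^\top e]\big|\le\frac\delta{16},\qquad \big|\hat\rho-\mathbb E[\bar g^\top e]\big|\le\frac\delta{16},\qquad \|\hat G-G\|_F\le\frac\tau2$$
in every round up to the cap defined next, except with probability $p/3$. Assume that all these bounds hold.

**Termination.** Put $\sigma_\alpha^2(s)=\mathbb E[\varepsilon_0^2\mid s]+\alpha\in[\alpha,10L^2]$, and define
$$u^\circ=d/\sigma_\alpha^2,\qquad D(u)=\mathbb E\big[\sigma_\alpha^2\|u-u^\circ\|^2\big].$$
Then $D(0)\le4/\alpha$. Since $\|u^\circ\|\le2/\alpha$, the projection $\Pi$ never increases $D$. Since $\mathbb E[e\mid H]=\sigma_\alpha^2(u^\circ-u)$, every direction $g'$ satisfies
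$$D(u+\beta g')\le D(u)-2\beta\,\mathbb E[g'^\top e]+10L^2\beta^2\sup\|g'\|^2 .$$

An update along $\bar g$ has $\mathbb E[\bar g^\top e]\ge3\delta/16\ge\tau^2/2$. An update along $\hat Gu$ has $\mathbb E[(\hat Gu)^\top e]=\langle\hat G,G\rangle_F\ge\tau^2/2$. Both directions are bounded by $\Lambda'=\max(\Lambda,4\bar e/\alpha^2)$.

Take $\beta=\tau^2/(20L^2\Lambda'^2)$. Each update then lowers $D$ by at least $\beta\tau^2/2$. The algorithm stops within $1+\lceil8/(\alpha\beta\tau^2)\rceil\le\mathrm{poly}$ rounds, and we use this number as the cap.

**Variance at termination.** When no update is made, $\mathbb E_g\mathbb E[g^\top e]\le3\delta/8$ and $\|G\|_F\le2\tau$. Lemmas 5 and 6 give
$$\operatorname{tr}J^{-1}\le v+\delta/2\le2L .$$
In particular $I\preceq2LJ$, so (1) implies $(1+2\sqrt\alpha)M\succeq(1-18L\sqrt\alpha)J$. Therefore
$$\operatorname{tr}M^{-1}\le(1+50L\sqrt\alpha)(v+\delta/2)\le v+3\delta/4\le2L .$$

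Now $A_u=M(I+M^{-1}G^\top)$ with $\|M^{-1}G^\top\|\le4L\tau\le1/50$, which gives $\|A_u^{-1}\|\le3L$. Also $|\varepsilon_*^2-\varepsilon_0^2|\le12L\eta/\sqrt n\le\alpha$, which gives $\Sigma_u\preceq M$. Hence
$$\operatorname{tr}\mathrm{Av}(u)\le(1-4L\tau)^{-2}\operatorname{tr}M^{-1}\le v+\delta .$$

**Resources.** The algorithm uses at most $n\cdot\mathrm{poly}$ stretches, of total length $n\cdot\mathrm{poly}$. Take them from one trajectory, separated by gaps of $L\lceil\log_2(n\cdot\mathrm{poly}/p)\rceil$ steps. By Assumption 1(a) and the strong Markov property, they can be coupled to independent stationary stretches except with probability $p/3$. The total length is at most $Kn\log n$.

A probe costs $2n$ calls to $\mathcal A$ per evaluation. The values of earlier weight functions on its skeleton are stored, so evaluations do not recurse. To evaluate $w$, evaluate the $\mathrm{poly}$ probes and replay the updates. This proves the resource bounds and (a).

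For (b), let $N\ge(1-1/K)T$ be the number of remaining transitions. Condition on the initial part of the trajectory and apply Lemma 2(a):
$$T\,\mathbb E\|\hat\theta_T-\theta^*\|^2\le\frac{v+\delta+C_1/\sqrt N+pC_1}{1-1/K}\le v+2\delta . \qquad∎$$

**Proof of Corollary 4.** We have $\mathbb E[A_w^{-1}w\,d^\top]=I$. Expanding the square gives
$$\mathbb E\big[\sigma^2\|A_w^{-1}w-Q^{-1}w^*\|^2\big]=\operatorname{tr}\mathrm{Av}(w)-\operatorname{tr}Q^{-1}\le2\delta .$$
For constant $\sigma^2$, predict $d=\sigma^2w^*$ by $\sigma^2QA_w^{-1}w$ and use $\|\sigma^2Q\|\le4$. ∎

## Appendix E. Proof of Theorem 7

We use the following result (Goldreich et al., 1986; Håstad et al., 1999). If one-way functions exist, there are polynomial-time computable functions $\Psi_a:\{0,1\}^k\to\{-1,1\}$ such that no polynomial-time oracle algorithm distinguishes $\Psi_a$, for a uniform key, from a uniformly random function with non-negligible advantage.

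**The family.** A state is $s=(y,\omega,c)\in\{-1,1\}\times\{0,1\}^k\times\{-1,1\}$, with feature $\phi(s)=y$. Put $\chi=c\,\Psi_a(\omega)$. To make a transition, draw a uniform $\omega'$ and an independent sign $\chi'$ of mean $\gamma$, and move to
$$s'=\big(\chi y,\ \omega',\ \chi'\Psi_a(\omega')\big).$$
The reward is an independent fair sign.

Under the stationary law, $y$ and $\omega$ are uniform, $\chi$ has mean $\gamma$, and the three are independent. The distance to stationarity after $t$ steps is $\gamma^{t-1}/2$. So Assumption 1 holds with $\theta^*=0$, and $\sigma^2=1$. Moreover $x=d=y(1-\gamma\chi)$. This gives $Q=A_\phi=1-\gamma^2$ and $\Sigma_\phi=1$, as stated.

**Part (a).** Apply Lemma 6 with $\theta_0=0$ and $u=(1-\gamma^2)y/(1+\alpha)$. By Lemma 5, the processes $P_{u,h}$ are MRPs on $S$. From (1),
$$e=\gamma y(\gamma-\chi),\qquad J\le(1-\gamma^2)^2+11\sqrt\alpha ,$$
so $J^{-1}\ge\mathrm{Av}(\phi)-11L^2\sqrt\alpha\ge\mathrm{Av}(\phi)-\delta/16$. Every key with $\bar R(u)<\mathrm{Av}(\phi)-\delta$ therefore has $\mathbb E_g\mathbb E[ge]\ge\delta/2$.

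Consider the following test, which uses its oracle in place of $\Psi_a$ to simulate the MRP. It draws a probe $g$ and a fresh pair $(H,z)$, and computes $g(H)e$. It repeats this $k$ times and accepts if the average is at least $\delta/4$.

The test runs in polynomial time. Indeed, $\mathcal A$ reads only polynomially many digits of each reward, so finite-precision simulation introduces negligible error. The summands are bounded independently of $k$. On each key described above, the test accepts with probability $1-o(1)$.

Now let the oracle be a random function. Except with probability polynomial in $k$ times $2^{-k}$, all sampled strings $\omega$ are distinct. We may therefore treat every oracle answer as a fresh fair sign. The component $c$ of the current state of $H$ then reveals nothing about its $\chi$. So $\chi$ is independent of $g$, $H$ and all earlier repetitions. The summands are bounded martingale differences, and the test accepts with probability $o(1)$.

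Pseudorandomness forces the fraction of keys with $\bar R(u)<\mathrm{Av}(\phi)-\delta$ to vanish.

**Part (b).** Use the first $\lceil n^{2/3}\rceil\ge k^2$ transitions to choose a key $\hat a$ that minimizes the number of violations of
$$\Psi_{\hat a}(\omega_{t-1})=c_{t-1}y_{t-1}y_t .$$
Under $P_a^\alpha$, the strings $\omega_t$ are independent and uniform, and the true key errs only at restarts. With probability $1-o(1)$, restarts make up at most a fraction $2\alpha$ of the sample. The two keys then disagree on at most a fraction $4\alpha$ of it. Hoeffding's inequality and a union bound over keys show that, with probability $1-o(1)$, they disagree on at most a fraction $5\alpha$ of all strings. The likelihood-ratio bound in Appendix A makes this uniform over the neighborhood.

On the remaining data, run $\mathrm{TD}(\hat w)$ with $\hat w=y(1-\gamma c\,\Psi_{\hat a}(\omega))$. On the event just described, $A_{\hat w}$ and $\Sigma_{\hat w}$ under $P_a^\alpha$ both equal $1-\gamma^2+O(\alpha)$. Hence $\mathrm{Av}(\hat w)=Q^{-1}+O(\alpha L)\le Q^{-1}+\delta/2$. Apply the second bound of Lemma 2(b) on this event and the first bound on its complement. ∎

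## Appendix F. Proof of Proposition 8

The claim is invariant under invertible linear changes of the features, so assume that $\mathbb E[\phi\phi^\top]=I$. For any vector $b$, Jensen's inequality and stationarity give
$$\sigma^2b^\top Qb\le\mathbb E[(b^\top x)^2]=2b^\top A_\phi b-(1-\gamma^2)\|b\|^2\le\frac{\|A_\phi b\|^2}{1-\gamma^2}.$$
Since $\mathrm{Av}(\phi)^{-1}=A_\phi^\top A_\phi/\sigma^2$, the result follows by inversion. ∎

## Appendix G. Proofs of Theorem 9 and Proposition 10

**Suppose that one-way functions exist.** Use the family of Appendix E. For a weight function $w$, put $\nu=\mathbb E[w\,\gamma y(\gamma-\chi)]$. Then $A_w=(1-\gamma^2)\mathbb E[wy]+\nu$ and $\Sigma_w=\sigma^2\mathbb E[w^2]$, so
$$\sqrt{\mathrm{Av}(w)}\ \ge\ \frac{\sigma\,(1-|\nu|/|A_w|)}{1-\gamma^2}. \tag{7}$$
A learner that attains $\mathrm{Av}(\phi)-\delta$ thus produces a bounded $w$ with $|\nu|$ above a positive constant.

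A polynomial-time test can simulate the learner, truncate its output at the promised bound, and estimate $\nu$ from $k$ fresh samples. With a random oracle, the estimate tends to zero in probability, exactly as in Appendix E. So the learner succeeds with vanishing probability. Since $Q^{-1}<\mathrm{Av}(\phi)$, the efficiency bound is not attainable.

For Proposition 10, change the reward to $\chi'-\gamma$. Then $\theta^*=0$, $\sigma^2=1-\gamma^2$ and $Q=1$. The last reward reveals the current $\chi$, so the weight $y(1-\gamma\chi)=\sigma^2w^*$ is available without the key. With a random oracle, $\chi$ is still independent of a fresh current state and of the learner's output. The same test and (7) therefore apply to weights that depend only on the current state. The resulting bound is $\sigma^2/(1-\gamma^2)^2=Q^{-1}/(1-\gamma^2)$.

**Suppose that one-way functions do not exist.** We use distributional inversion (Impagliazzo and Luby, 1989). For every polynomial-time sampler of pairs $(a,\mathcal D)$, there is a polynomial-time algorithm mapping $\mathcal D$ to $a'$ such that, for infinitely many $k$, the laws of $(a',\mathcal D)$ and $(a,\mathcal D)$ are within total variation distance $1/k$.

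Fix a samplable family, and let $\pi_a$ be the stationary law of one transition. Let $\mathcal D$ consist of $t$ independent draws from $\pi_a$, with $t$ uniform on $\{0,\dots,k^2-1\}$. Widely spaced transitions of one trajectory provide such data up to vanishing error.

By the chain rule, the mutual informations $I(a;z_{t+1}\mid z_1,\dots,z_t)$ sum to at most $k\log2$. Pinsker's inequality shows that $\pi_a$ is within expected total variation distance $k^{-1/2}$ of its posterior mean. The same holds for an independent draw from the posterior. The key $a'$ returned by the inverter therefore satisfies
$$\mathbb E\|\pi_a-\pi_{a'}\|_{\mathrm{TV}}\le2k^{-1/2}+o(1)$$
along an infinite sequence of $k$.

The parameter $\theta^*=A_\phi^{-1}\mathbb E[\phi r]$ is Lipschitz in $\pi_a$. So are $A_w$ and $\Sigma_w$, for bounded weights that depend only on the current state. The optimal weights satisfy $\|w_a^*\|\le2L$ and $A_{w_a^*}=Q_a$, and $Q_a^{-1}\preceq\mathrm{Av}_a(\phi)$ is uniformly bounded. Hence, with errors that vanish in probability,
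$$\operatorname{tr}\mathrm{Av}_a(w_{a'}^*)\le\operatorname{tr}Q_{a'}^{-1}+o(1)\le\operatorname{tr}\mathrm{Av}_{a'}(w_a^*)+o(1)\le\operatorname{tr}Q_a^{-1}+o(1).$$

It remains to compute $w^*_{a'}$. Estimate the parameter of $P_{a'}$ by simulation. At a queried state, estimate $d$ and $\sigma^2$ from $k$ simulated transitions, bound the variance estimate below by $1/L$, and return the ratio. Fix the simulation coins once, so that the result is a circuit.

This function is bounded by $2L$. Averaged over the coins, its squared error is $O(1/k)$ at every state. By Markov's inequality its $L^2(\mu_a)$ error vanishes in probability, and so does the resulting change in $\mathrm{Av}_a$. ∎
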